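# Causality and Randomization in Byzantine Multi-Agent Systems: From Multipedes to Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous agent that must never act on a fictitious event needs a multipede: causal chains from witnesses that no $f$ byzantine agents can all intercept. We determine what is needed when $n$ agents toss coins and may err with small probability, with no keys distributed in advance. Over private channels, the order and direction of messages within the causal cone cease to matter. An agent that is not itself a witness can be guaranteed to act exactly when the undirected graph of contacts within its cone of correct agents joins it to witnesses by $f+1$ disjoint paths. One protocol attains this for all schedules. We also find the exact conditions for public channels.

Against unbounded adversaries, attaining the private-channel optimum requires messages of $\frac12\binom{n-3}{f-1}-1$ bits. Against polynomial-time adversaries, it is attainable in time polynomial in the size of the system, the run, and the byzantine traffic if and only if one-way functions exist. The resulting protocol acts on every multipede. Against unbounded adversaries, no efficient protocol does so unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

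## 1 Introduction

An agent may act on a precondition only if it knows that the precondition holds [15]. Much of the epistemic theory of distributed computing therefore turns on one question: which patterns of communication allow an agent to conclude that an event has occurred? For fault-free *asynchronous systems*, the answer is a single causal chain from the event to the agent [4, 10].

For systems in which up to $f$ of the $n$ agents may be *byzantine*, Kuznets, Prosperi, Schmid, and Fruzsa [9] replaced knowledge by *hope*, which is knowledge relative to one's own correctness. They proved that hope for an event requires a causal chain through correct agents. It even requires a *multipede*: whichever $f$ agents are suspected, some chain from a witness must avoid them. They asked for practical sufficient conditions, and they identified the obstacle. Causal chains must respect time, and Menger's theorem fails for such paths [2, 8].

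Schlögl and Schmid [19] later showed that $f+1$ disjoint chains of suitable reports suffice, but a multipede need not contain such chains. The protocol of Maurer, Tixeuil, and Défago [13] for dynamic networks (see also [3]) tests a cut condition directly, and such tests are coNP-hard [8]. One thus seems forced to choose between acting as early as possible and acting efficiently.

The necessity of multipedes, however, is proved by exhibiting an indistinguishable run, however unlikely that run may be. Suppose agent $i$ privately sends independent random strings to $f+1$ agents, and each of them discloses its string upon witnessing the event. If all the strings come back, $i$ can act with overwhelming confidence. This is so even if they all return through one byzantine agent, in which case no reliable chain leads from the event to $i$. Randomized agents therefore obey a different law of causality.

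Parts of this phenomenon are known for *static* networks. Desmedt and Wang [5] exploited channels leading from the receiver back to the sender. Srinathan and Pandu Rangan [20] and Mehta, Agrawal, and Srinathan [14] characterized probabilistic transmission in known directed networks using paths that may traverse arcs backwards. Subramanian et al. [21] used self-generated signature keys in unknown undirected networks. Mallick and Chebolu [12] recently characterized inference in known synchronous networks with ideal signatures. In all of these settings, a channel can be used whenever the protocol needs it. In a causal cone, each link is used once, in an order that the agents do not know in advance. To our knowledge, neither the exact condition for randomized agents nor its cost has been determined in this setting.

**Major contributions:** We define the *footprint* of a causal cone as the static graph recording who sent a message to whom inside the cone. Assuming authenticated links and no prior keys, we prove that the following structures are necessary and sufficient for guaranteeing that an agent acts on an event it has not witnessed (Theorems 5, 7, and 9, and Lemma 6).

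| Adversary | Public channels | Private channels |
|---|---|---|
| unbounded | a multipede | $f+1$ disjoint undirected paths in the footprint |
| polynomial time, assuming one-way functions | $f+1$ disjoint directed paths in the footprint | $f+1$ disjoint undirected paths in the footprint |

Each condition is necessary for all protocols and sufficient for one protocol that knows nothing about the schedule. In three of the four cases, Menger's theorem is restored. We then determine the cost of acting on these conditions.

1. Against unbounded adversaries, acting on disjoint paths in the footprint requires messages of $\frac12\binom{n-3}{f-1}-1$ bits, even in fault-free runs of $n+1$ steps (Theorem 12). For $f\le n/2$ and constant error, the message length of our protocol is polynomial in this bound and $n$.
2. Against polynomial-time adversaries, an efficient optimal protocol exists **if and only if one-way functions exist** (Theorem 13).
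3. That protocol acts on every multipede, although recognizing multipedes is coNP-hard. A computational restriction on the adversary is unavoidable for this, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 14).

Two qualifications apply throughout. Efficiency is measured against the length of the run, including the traffic sent by faulty agents. Optimality refers to what can be guaranteed whatever the faulty agents do. If they expose themselves, an agent may be able to act sooner.

**Paper organization:** Sect. 2 sets up the model, and Sect. 3 adapts run modifications to randomized agents. Sect. 4 introduces footprints and proves the necessary conditions. Sect. 5 gives the matching protocols, Sect. 6 proves the lower bounds, and Sect. 7 concludes.

## 2 Runs-and-Systems Framework for Randomized Byzantine Agents

We use a step-based version of the framework of [9], extended by coins. Fix agents $\mathcal A=\{1,\dots,n\}$, a bound $1\le f<n$, and an event $o$ that any agent may observe.

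Each agent starts in a fixed state, knows $n$, $f$, and its own name, and has an independent random tape. In a *step*, it receives finitely many messages, each with the name of its sender, and it possibly observes $o$. Following its *protocol*, it then reads finitely many coins, updates its state, possibly performs the action *fire*, and sends one message to every other agent. Silence is represented by a blank message that the recipient ignores.

The *adversary* decides which agent takes the next step, which messages are delivered in it, and whether $o$ is observed in it. Messages may be lost, delayed, or reordered. The adversary may also adaptively *corrupt* up to $f$ agents, which are *faulty* from then on. All other agents are *correct*.

The adversary learns the history of a faulty agent and every message addressed to it. A faulty agent takes no further steps, and the adversary may deliver arbitrary messages in its name. A message delivered in the name of a correct agent must have been sent by that agent to that recipient. Over *public channels*, the adversary reads all messages. Over *private channels*, it learns only the lengths of messages between correct agents. It is never shown the tape of a correct agent.

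A protocol is *efficient* if it is a single algorithm for all $n$ and $f$, and the total time spent in the steps of any finite run is bounded by one polynomial in the following quantities: $n$, the number of steps, the total length of the messages delivered from faulty agents, and the security parameter $\lambda$, if there is one.

**Definition 1.** A firing is *premature* if $o$ has not been observed in any step up to and including the current one. A protocol is *$\varepsilon$-sound* if no adversary causes a premature firing with probability above $\varepsilon$. An efficient protocol is *computationally sound* if, for $n$ polynomial in $\lambda$, every polynomial-time adversary causes a premature firing with probability negligible in $\lambda$.

Polynomial-time adversaries, including those against one-way functions and signatures, are probabilistic and may take polynomial advice. If any firing is premature, then so is the first. Hence we may assume that the adversary is not told about firings.

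If coins are read as nondeterministic choices, $0$-soundness says that $i$ fires only when it has the hope of [9],
$$H_i\,\overline{occurred}(o)\;=\;correct_i\to K_i\bigl(correct_i\to\overline{occurred}(o)\bigr).$$
Thus Definition 1 is the bounded-error version of this precondition.

A *pattern* is a finite acyclic digraph whose vertices are steps of agents and whose arcs are called *links*. The steps of each agent form a directed path of *local links*. All other links are *message links* between steps of different agents. Some steps are marked as *$o$-steps*. A *chain* is a directed path of links.

The *execution* of a pattern is the fault-free run that takes its steps in a topological order, delivers messages exactly along its message links, and observes $o$ exactly at its $o$-steps. The distribution of the agents' histories does not depend on the order chosen.

A *cone* is a pattern with an *apex* $\theta$ to which every step has a chain. We always write $i$ for the agent of the apex. A *suspect set* is a set $S\subseteq\mathcal A\setminus\{i\}$ with $|S|\le f$.

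Now let $\theta$ be a step of an arbitrary run. The steps of the agents that are still correct when $\theta$ is taken, with the deliveries among them, form a pattern. The steps that have a chain to $\theta$ in this pattern form the *clean cone* of $\theta$. It is Lamport's causal cone after the faulty agents have been removed.

A protocol is *complete* for a property of cones if, in every run, $i$ fires at or before each of its steps whose clean cone has the property. It is *weakly complete* if $i$ fires with probability at least $3/4$ in the execution of every cone with the property. Our protocols are complete, while our lower bounds need only weak completeness.

## 3 Run Modifications

The run modifications of [9] freeze part of a run and let faulty agents replay their messages. With coins, replaying is not enough, because the adversary must produce messages that are correctly correlated with the secrets of correct agents. It does so by privately emulating the frozen part. The next lemma says when this is possible.

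**Lemma 2 (Emulation).** *Let $C$ be a cone and $S$ a suspect set. Let $R$ be a set of steps of agents outside $S$ that contains the apex. Suppose that every link ending in $R$ starts in $R$ or at a step of an agent in $S$.*

*(a) Over public channels, some adversary corrupts exactly $S$, schedules only the steps in $R$, and gives the history of $i$ the same distribution as in the execution of $C$.*

*(b) If $R$ contains all or none of the steps of each agent, this adversary only needs to run the protocol on the steps outside $R$.*

*(c) If, in addition, every link starting in $R$ ends in $R$ or at a step of an agent in $S$, the same holds over private channels.*

*Proof.* Applied to local links, the hypothesis shows that $R$ contains an initial segment of the steps of each agent. In particular, it contains all steps of $i$.

The adversary corrupts $S$ and visits the steps of $C$ in topological order. It schedules each step in $R$ as prescribed by $C$, and it computes each other step privately. Every message needed by a step in $R$ either was really sent or comes from an emulated step of an agent in $S$, in whose name it can be delivered.

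To emulate a step, the adversary needs its incoming messages and the agent's state. It knows the messages from emulated steps. It can read those from $R$, because the channels are public or, in case (c), because they are addressed to faulty agents. An agent with no step in $R$ is emulated from its initial state with a fresh tape. This proves (b) and (c).

For (a), suppose the adversary reaches the first step outside $R$ of an agent $j$ that also has steps in $R$. It knows the transcript $\tau$ of all messages produced so far, real or emulated. The event that the execution produces $\tau$ is an intersection of $n$ events. The $k$-th of them says that the tape of agent $k$ turns its inputs in $\tau$ into its outputs in $\tau$. Hence the tapes are independent given $\tau$.

The adversary draws a new tape for $j$ from its conditional distribution given $\tau$, recomputes the state of $j$, and continues with the new tape. The real $j$ takes no further step. This exchange preserves the joint distribution of the transcript and the tapes in use. By induction, that distribution remains the one of the execution of $C$. The tape of $i$ is never exchanged, so the claim follows. ∎

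## 4 The Footprint of a Causal Cone

The three cases of Lemma 2 describe three ways of cutting a cone. An unbounded adversary that reads everything can take over an agent's role in the middle of its history. If the agent can keep a signing key, the adversary has to impersonate it from the start, so the order of messages becomes irrelevant. If messages can carry secrets, the adversary cannot impersonate an agent that has heard from the real part of the run, so their direction becomes irrelevant too.

**Definition 3.** The *footprint* $\Gamma(C)$ of a cone $C$ is the digraph on $\mathcal A$ with an arc $j\to k$ whenever $C$ has a message link from a step of $j$ to a step of $k$. A *witness* is an agent with an $o$-step in $C$. The cone satisfies (M), (D), or (U) if, for every suspect set $S$, respectively,

- **(M)** some chain from an $o$-step to the apex contains no step of an agent in $S$;
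- **(D)** $\Gamma(C)-S$ has a directed path from a witness to $i$;
- **(U)** $\Gamma(C)-S$ has a path from a witness to $i$ when directions are ignored.

Condition (M) is the fault-free case of the multipede condition in [9, Theorem 15], and we call a cone satisfying it a *multipede*. A *fan* is a family of $f+1$ paths from witnesses to $i$ that pairwise share only $i$.

**Lemma 4.** *We have* (M) ⇒ (D) ⇒ (U), *and all three hold if $i$ is a witness. Otherwise,* (D) *holds iff the footprint contains a directed fan, and* (U) *holds iff it contains an undirected fan.*

*Proof.* A chain projects to a directed walk in the footprint. If $i$ is a witness, its local links give the required chain. The last claim is Menger's theorem, applied after adding a source joined to all witnesses. ∎

Both implications are strict. Let $f+1$ agents observe $o$ and report to a hub, which then writes to $i$. If each of these agents wrote to $i$ *before* observing $o$, the cone satisfies (D) but not (M). If instead $i$ first wrote to each of them, it satisfies (U) but not (D). In both cases, the hub alone intercepts all chains from the event, however large $f$ is.

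**Theorem 5 (Necessary conditions).** *Let $p$ be the probability that $i$ fires in the execution of a cone $C$.*

*(a) If the protocol is $\varepsilon$-sound over public channels and $C$ violates* (M), *or over private channels and $C$ violates* (U), *then $p\le\varepsilon$.*

*(b) Let $C$ have size polynomial in $\lambda$. If the protocol is computationally sound over public channels and $C$ violates* (D), *or over private channels and $C$ violates* (U), *then $p$ is negligible.*

*Proof.* Let $S$ be a suspect set for which the condition fails. Define $R$ as follows.

- For (M), take the steps that have a chain to the apex avoiding $S$.
- For (D), take all steps of the agents that have a directed path to $i$ in $\Gamma(C)-S$.
- For (U), take all steps of the agents in the undirected component of $i$ in $\Gamma(C)-S$.

These sets satisfy the hypotheses of parts (a), (b), and (c) of Lemma 2, respectively, and none contains an $o$-step. The adversary of that lemma therefore causes a premature firing with probability at least $p$. In the last two cases, it runs in polynomial time for an efficient protocol, with $C$ and $S$ as advice. ∎

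## 5 Preconditions for Actions: Fans

We now match each necessary condition by a protocol. Let $\mathcal S$ be the family of all sets of at most $f$ agents, and let $N=|\mathcal S|$. Malformed messages are always ignored. The first protocol is a variant of the path tracking in [13].

**Lemma 6.** *Some deterministic protocol is $0$-sound over public channels and complete for* (M).

*Proof.* Agent $j$ *clears* a set $S\in\mathcal S$ with $j\notin S$ when it observes $o$, or when an agent outside $S$ reports having cleared $S$. It reports its cleared sets in every message, and it fires once it has cleared all sets not containing $j$.

A chain from an $o$-step that avoids $S$ clears $S$ at each of its steps, which gives completeness. Suppose an agent fires while $F$ is the set of faulty agents. Then it has cleared $F$, and the first agent outside $F$ to clear $F$ must have observed $o$. ∎

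For undirected fans, every agent picks a secret for each set $S$ and shares it with its contacts outside $S$. Only differences between secrets are published, until a witness publishes its secret outright. An agent clears $S$ when it can compute *its own* secret from published values. The use of differences comes from the Benaloh–Rudich secret-sharing scheme for connectivity (see [1]).

Faulty agents could spoil this by publishing false differences. We therefore keep a separate copy of the published values for each guess $B$ of who they are.

**Theorem 7.** *For every $0<\varepsilon<1$, some protocol is $\varepsilon$-sound over private channels and complete for* (U). *Its messages have $O(n^2N^2\log(nN/\varepsilon))$ bits, whatever the length of the run.*

*Proof.* Let $\kappa=\lceil\log_2(nN^2/\varepsilon)\rceil$. For every $S\in\mathcal S$ with $j\notin S$, agent $j$ draws a uniform secret $s_j^S\in\{0,1\}^\kappa$. Let $\star$ be an extra symbol, and put $s_\star^S=0$.

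For all $B,S\in\mathcal S$ with $j\notin B$, agent $j$ keeps a *$(B,S)$-table*. It has one slot for each two-element subset $\{a,b\}$ of $(\mathcal A\setminus S)\cup\{\star\}$. The *intended value* of this slot is $s_a^S\oplus s_b^S$. Slots start empty and are never overwritten. If several values are offered for an empty slot in one step, the least is written.

A message from $j$ to $k$ contains all tables of $j$ and the secrets $s_j^S$ for all $S$ with $j,k\notin S$. In each step, before sending, $j$ treats each of its $(B,S)$-tables as follows.

1. For each message from an agent $k\notin B$, it copies the entries of that message's $(B,S)$-table. If $j,k\notin S$, it also offers for slot $\{j,k\}$ the XOR of $s_j^S$ and the received value of $s_k^S$.
2. If it observes $o$ and $j\notin S$, it offers $s_j^S$ for slot $\{j,\star\}$.
3. If $j\notin S$ and the filled slots contain a path from $j$ to $\star$ for the first time, it performs a *test*. It takes the lexicographically first such path and XORs its entries. If the result is $s_j^S$, it clears $S$.

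Agent $j$ fires once it has cleared every $S\in\mathcal S$ with $j\notin S$.

*Completeness.* Let the clean cone $C$ of $\theta$ satisfy (U), and let $F$ be the set of agents faulty at $\theta$. Fix a suspect set $S$. Up to $\theta$, the $(F,S)$-tables of agents outside $F$ are fed only by agents outside $F$. By induction, they contain only intended values.

A slot filled at a step of $C$ is filled at all later steps of a chain to $\theta$. At $\theta$, the table of $i$ therefore contains every edge of $\Gamma(C)-S$ and the slot $\{w,\star\}$ of every witness $w\notin S$. By (U), the test has taken place by then. The intended values along any path from $i$ to $\star$ XOR to $s_i^S$, so $S$ has been cleared.

*Soundness.* Fix $B,S\in\mathcal S$ and $i\notin B\cup S$. Stop the run just before $o$ is first observed or an agent outside $S$ is first corrupted. Put $z=s_i^S$ and $d_j=s_j^S\oplus z$ for $j\notin S$. Condition on all $d_j$, on the secrets for all other sets, and on the adversary's coins. Then $z$ is still uniform.

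By induction on the stopped run, neither the adversary's view nor any table depends on $z$. Indeed, the secrets for $S$ are held by and sent to agents outside $S$ only, and all of these agents are correct. Rule 1 uses these secrets only in combinations $s_j^S\oplus s_k^S=d_j\oplus d_k$. Rule 2 is never applied. The outcomes of tests do not influence messages.

Consequently, whether $i$ tests its $(B,S)$-table, and the value it compares with $z$, do not depend on $z$. The test succeeds in the stopped run with probability at most $2^{-\kappa}$.

If $i$ fires prematurely while $F$ is the faulty set, then such a test has succeeded for $S=F$ and some $B$. A union bound over $i$, $B$, and $S$ gives probability at most $nN^2 2^{-\kappa}\le\varepsilon$. Finally, a message holds at most $N^2$ tables of $O(n^2\kappa)$ bits each, and at most $N$ secrets. ∎

This one protocol gives the best possible guarantee on every schedule.

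**Corollary 8.** *Fix $0<\varepsilon<1$, a pattern $G$, a step $\theta$ of $i$, and a suspect set $B$. Let the agents outside $B$ be correct and scheduled according to $G$. Let those in $B$ be faulty and free to send anything or nothing. Over private channels, the following are equivalent.*

*(a) Some $\varepsilon$-sound protocol makes $i$ fire by $\theta$ with probability above $\varepsilon$, whatever $B$ does.*

*(b) After the steps of $B$ are deleted from $G$, the cone of $\theta$ satisfies* (U).

*(c) The protocol of Theorem 7 makes $i$ fire by $\theta$ with certainty, whatever $B$ does.*

*Proof.* The cone in (b) is the clean cone of $\theta$. If $B$ is silent, the history of $i$ up to $\theta$ is distributed as in the execution of this cone. Hence Theorem 5 gives (a) ⇒ (b). Theorem 7 gives (b) ⇒ (c) ⇒ (a). ∎

The same argument applies to the other entries of the table in Sect. 1.

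We next remove the enumeration of suspect sets. If one-way functions exist, so do stateless signature schemes that are existentially unforgeable under chosen-message attack [6, 18]. As in [21], agents generate their own keys and certify those of their contacts. Disjoint paths and flows in certificate graphs have been used for authentication in [11, 17].

Two further devices are needed. To certify a recipient it has never heard from, a sender makes a key for that recipient. To avoid choosing among the many keys that faulty agents may invent for one name, all keys with that name share one unit of capacity in a fractional flow.

**Theorem 9.** *Assume that one-way functions exist. Over private channels, some efficient, computationally sound protocol is complete for* (U). *Over public channels, some such protocol is complete for* (D). *In particular, both are complete for* (M).

*Proof.* We treat private channels first. An *identity* is a pair consisting of an agent, called its *name*, and a verification key. Keys have fixed length. A *certificate* $x\to y$ consists of an identity $x$, an identity $y$ or $y=\star$, and a signature on $(x,y)$ that is valid under the key of $x$. Agents store all certificates they create or receive, one for each pair $(x,y)$, and include them in every message.

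- In its first step, $j$ generates a main identity $id_j$ named $j$. For each $k\ne j$, it also generates a proxy identity $px_{j,k}$ named $k$ and signs $id_j\to px_{j,k}$.
- Every message from $j$ to $k$ includes $id_j$, $px_{j,k}$, and the signing key of $px_{j,k}$.
- When $k$ receives from $j$ a main identity $x$ named $j$, a proxy $y$ named $k$, and a signing key, it signs $id_k\to x$. It also signs $y\to id_k$ with the supplied key, discarding the result if it is invalid.
- On observing $o$, agent $j$ signs $id_j\to\star$.

The certificates held by $i$ form a digraph. An arc *enters* agent $k$ if its head is named $k$ and its tail is not. Agent $i$ fires if there is a fractional flow of value $f+1$ from $id_i$ to $\star$ such that
$$\sum_{e\text{ enters }k}\mathit{flow}(e)\le1\qquad\text{for every }k\ne i.\tag{1}$$

*Efficiency.* The protocol signs at most $n^2$ distinct pairs, plus two per delivery. Every other certificate was sent by a faulty agent. The firing rule is a linear program of size polynomial in $n$ and the number of certificates.

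*Completeness.* Every certificate created in the clean cone $C$ reaches the apex. For each arc $j\to k$ of $\Gamma(C)$, agent $i$ therefore holds
$$id_k\to id_j\qquad\text{and}\qquad id_j\to px_{j,k}\to id_k.$$
It also holds $id_w\to\star$ for each witness $w$. An undirected path from $i$ to $w$ thus lifts to a certificate path from $id_i$ to $\star$ that enters each of its agents other than $i$ exactly once. A fan yields $f+1$ unit flows that together satisfy (1). If $i$ is a witness, the unconstrained arc $id_i\to\star$ suffices.

*Soundness.* At a moment when $F$ is the faulty set, call the identities $id_j$ and $px_{j,k}$ with $j,k\notin F$ *safe*. Their signing keys and signing coins occur only in states of correct agents and in private messages between correct agents.

Except with negligible probability, no correct agent ever holds a certificate whose tail is currently safe and whose pair the protocol did not sign with the key generated for that tail. Otherwise, we obtain a forger. It guesses the identity among the $n^2$ generated ones, substitutes its challenge key, and simulates the run using its signing oracle. The simulation is perfect as long as this identity is safe.

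Suppose that there is no such forgery and that $o$ has not been observed. Every arc with a safe tail then has one of the forms
$$id_j\to px_{j,k},\qquad px_{j,k}\to id_k,\qquad id_j\to x,$$
where $x$ is named $k$ and was received from $k$ as its main identity. In each case, the head is safe unless $k\in F$. So every arc leaving the safe set enters a faulty agent. For a correct $i$, this set contains $id_i$ and excludes $\star$. By (1), every flow has value at most $|F|\le f$, and $i$ does not fire.

For public channels, omit all proxies, so that no signing key is ever sent. The soundness proof is unchanged. A directed fan, traversed from $i$ towards the witnesses, uses only the certificates $id_k\to id_j$ and $id_w\to\star$. The last claim follows from Lemma 4. ∎

The footprint governs more than the occurrence of a single event. Let steps observe events from a fixed finite set, and write $(j,m,e)$ for "agent $j$ observed $e$ in its $m$-th step." A *monotone fact* is a predicate $\varphi(F,Q)$ of a set of agents and a set of such triples that remains true when $Q$ grows. It is evaluated on the current faulty set and the true triples of the currently correct agents. Examples are "$s$ is faulty or has observed $e$" and "at least $k$ correct agents observed $e$ before $e'$."

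For the next theorem only, a firing is premature if $\varphi$ is false. Let $Q_S(C)$ consist of the triples in $C$ of the agents in the undirected component of $i$ in $\Gamma(C)-S$.

**Theorem 10.** *Over private channels, consider the condition that $\varphi(S,Q_S(C))$ holds for all suspect sets $S$. It is necessary for firing, in the sense of Theorem 5. If one-way functions exist, $f$ is constant, and $\varphi$ is decidable in polynomial time, then some efficient, computationally sound protocol is complete for it.*

*Proof.* If the condition fails for $S$, apply Lemma 2(c) to the component of $i$. In the resulting run, the faulty set is $S$ and all true triples lie in $Q_S(C)$. By monotonicity, any firing by $i$ is premature.

Conversely, extend the protocol of Theorem 9 so that agents sign their triples with their main keys and forward all signed triples. Let $Q'_S$ consist of the triples $(j,m,e)$ held by $i$ and signed by an identity named $j$ that is reachable from $id_i$ through names outside $S$. Agent $i$ fires when $\varphi(S,Q'_S)$ holds for all suspect sets.

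Lifting paths as before gives $Q'_S\supseteq Q_S(C)$, which proves completeness. Barring forgery, every identity reachable through names outside the faulty set $F$ is safe. Hence $Q'_F$ contains only true triples of correct agents, and monotonicity gives soundness. ∎

## 6 The Cost of Detection

The protocol of Theorem 7 has long messages, and that of Theorem 9 needs a computational assumption. We now show that one of these costs must be paid.

The reason is as follows. An agent $w$ sends verification data to $i$ along one of many possible routes, without knowing which. Later, $w$ announces $o$ through an untrusted agent. If the announcement is short, it cannot carry fresh information about the data on every route. The agents bypassed by the actual route can simulate many other routes, and an announcement that fits those routes will usually fit the actual one. The strategy of learning from simulated verifiers is in the spirit of Naor and Rothblum's bound for memory checkers [16].

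Formally, take distinct agents $w$, $i$, and *relays* $a_1,\dots,a_L$. Agent $w$ takes a first step with a fixed set of incoming messages and does not observe $o$. For $X\subseteq\{1,\dots,L\}$, *route $X$* is the increasing list of the indices outside $X$. The relays indexed by $X$ are *skipped*.

Each relay on the route takes one step, without observing $o$. It receives only the message addressed to it by its predecessor, where the first relay's predecessor is the first step of $w$. Let $Y_X$ be the message that the last relay addresses to $i$, or that the first step of $w$ addresses to $i$ if the route is empty.

In its second step, $w$ receives nothing and observes $o$. Let $Z$ be the messages it then sends to some fixed set of agents. We write $\operatorname{Ent}$ for Shannon entropy in bits and $I$ for mutual information.

**Lemma 11 (Forgery).** *Let $X$ be uniform in a family of $\rho$ sets of equal size. Consider an adversary over private channels that knows $X$ and the input of the first step of $w$, and that controls the skipped relays. Without scheduling the second step of $w$, it can produce $Z'$ such that the statistical distance between $(X,Y_X,Z')$ and $(X,Y_X,Z)$ is at most*
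$$\sqrt{\operatorname{Ent}(Z)/(2\rho)}.$$

*Proof.* We first place all routes in one *tree experiment*. Run both steps of $w$ once. For each nonempty list $(x_1,\dots,x_t)$ that is a prefix of a route in the family, run a copy of relay $a_{x_t}$ with fresh coins. Its input is the message addressed to it by the copy for $(x_1,\dots,x_{t-1})$, or by the first step of $w$ if $t=1$. This defines $Z$ and all the $Y_X$ jointly, and each pair $(Y_X,Z)$ has its original distribution.

Order the routes lexicographically, and let $V_X$ be the list of all $Y_{X'}$ with $X'$ before $X$. By the chain rule,
$$\sum_X I(Z;Y_X\mid V_X)=I\bigl(Z;(Y_X)_X\bigr)\le\operatorname{Ent}(Z).\tag{2}$$

Next, we show that the adversary can sample $V_X$ jointly with the real $Y_X$. Identify the real relays on route $X$ with the copies for the prefixes of that route. Let $X'$ precede $X$. At the first position where the two routes differ, route $X'$ has an index $x$ that exceeds all indices of their common prefix and is smaller than the next index of route $X$. Thus $x\in X$.

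The message from the end of the common prefix to $a_x$ is therefore addressed to a faulty agent. The adversary reads it and emulates the subtree below it with fresh coins. Doing so once for each such subtree yields $V_X$, and $(V_X,Y_X)$ is distributed as in the tree experiment.

Finally, the adversary draws $Z'$ from the conditional distribution of $Z$ given $V_X$. Given $X$ and $V_X$, this sample is independent of $Y_X$. Hence the relative entropy of $(X,V_X,Y_X,Z)$ with respect to $(X,V_X,Y_X,Z')$ is the average of the $\rho$ terms on the left of (2). It is at most $\operatorname{Ent}(Z)/\rho$, and Pinsker's inequality gives the claim. ∎

**Theorem 12.** *Let $1\le f\le n-2$. Suppose a protocol is $\frac14$-sound over private channels and weakly complete for* (D). *Then, in some fault-free run of $n+1$ steps, it sends a message of at least*
$$\tfrac12\binom{n-3}{f-1}-1$$
*bits. In particular, this holds if it is weakly complete for* (U).

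*Proof.* Use agents $w$ and $i$, a hub $h$, and $L=n-3$ relays. For each set $X$ of $f-1$ indices, define a cone $C_X$ as follows.

- The first step of $w$ receives nothing and starts route $X$.
- The second step of $w$ observes $o$. Its message $Z$ to $h$ is delivered in the only step of $h$, which also observes $o$.
- Each skipped relay takes one step, in which it receives nothing and observes $o$.
- The only step of $i$ receives $Y_X$ and the messages of $h$ and the skipped relays.

The route from $w$, the arc from $h$, and the $f-1$ arcs from skipped relays form a directed fan. So $i$ fires with probability at least $3/4$ in the execution of $C_X$.

Now let the adversary choose $X$ uniformly among all $\rho=\binom{n-3}{f-1}$ sets. It corrupts $h$ and the skipped relays, which are $f$ agents in total. It schedules the first step of $w$ and the route, and obtains $Z'$ from Lemma 11. With fresh coins, it emulates the $o$-step of $h$ on input $Z'$ and the $o$-steps of the skipped relays. Then it schedules the step of $i$. No real step observes $o$.

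The decision of $i$ is the same randomized function of $(X,Y_X,Z')$ in this attack as it is of $(X,Y_X,Z)$ in the execution. Soundness therefore gives
$$\tfrac34-\sqrt{\operatorname{Ent}(Z)/(2\rho)}\le\tfrac14,$$
so $\operatorname{Ent}(Z)\ge\rho/2$. A string of at most $b$ bits has entropy below $b+1$, which proves the bound. ∎

For $f\le n/2$, we have $N\le(f+1)\binom nf$, and hence
$$\binom{n-3}{f-1}=\binom nf\,\frac{f(n-f)(n-f-1)}{n(n-1)(n-2)}=\Omega(N/n).$$
Thus Theorems 7 and 12 are polynomially related for constant error. For $f=\lfloor(n-1)/3\rfloor$, the optimal message length is $2^{\Theta(n)}$.

When there are polynomially many routes, the only inefficient part of the attack is the conditional sampling of $Z'$. We use the following theorem of Impagliazzo and Luby [7], in its nonuniform form. *If one-way functions do not exist, then for every polynomial-time function $g$ there is a polynomial-time inverter $\mathit{Inv}$ such that, for infinitely many $m$ and uniform $u\in\{0,1\}^m$, the pairs $(u,g(u))$ and $(\mathit{Inv}(g(u)),g(u))$ have statistical distance at most $1/8$.*

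**Theorem 13.** *The following are equivalent.*

*(a) One-way functions exist.*

*(b) Over private channels, some efficient, computationally sound protocol is complete for* (U).

*(c) Over public channels, some efficient, computationally sound protocol is complete for* (D).

*(d) Over private channels, some efficient, computationally sound protocol is weakly complete for* (D).

*Proof.* Theorem 9 shows that (a) implies (b) and (c), and each of these implies (d). Assume (d), and suppose that one-way functions do not exist.

Take $n=\lambda$. By efficiency, there is an integer $c$, independent of $f$, such that every execution of a cone $C_X$ from Theorem 12 takes time at most $\lambda^c$. Such an execution uses at most $\lambda^c$ coins, so $\operatorname{Ent}(Z)\le\lambda^c$.

Fix $f=c+2$. Let $\rho$ be the largest power of two not exceeding $\binom{\lambda-3}{c+1}$, and use the first $\rho$ routes. Then $\rho=\Theta(\lambda^{c+1})$, and the distance in Lemma 11 tends to $0$.

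The tree experiment has at most $\rho\lambda$ copies, each performing a step that can occur in the execution of some $C_X$. Choosing $X$ and running the experiment thus takes polynomial time and at most $\lambda^e$ coins, for some integer $e$. For $u\in\{0,1\}^m$ with $m$ large, put $\lambda=\lfloor m^{1/e}\rfloor$, use $u$ as these coins, and define
$$g(u)=(1^m,X,V_X).$$

Take one of the infinitely many $m$ for which $\mathit{Inv}$ succeeds on $g$, and give it to the adversary as advice. The adversary mounts the attack of Theorem 12 with one change. After sampling $V_X$, it computes $u'=\mathit{Inv}(1^m,X,V_X)$. In place of $Z'$, it uses the value $Z''$ that $Z$ takes in the tree experiment with coins $u'$. This attack runs in polynomial time.

A uniformly random preimage would give exactly the distribution of $Z'$. So $(X,V_X,Z'')$ and $(X,V_X,Z')$ have distance at most $1/8$. Given $(X,V_X)$, both $Z'$ and $Z''$ are independent of $Y_X$. Appending $Y_X$ therefore does not increase the distance.

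For infinitely many $\lambda$, the attack causes a premature firing with probability at least $3/4-1/8-o(1)$. This contradicts computational soundness. ∎

The cones $C_X$ are not multipedes. One might therefore still expect an efficient, unconditionally sound protocol that acts on all multipedes. The hardness of recognizing multipedes does not exclude this, because such a protocol is free to fire on other cones too, as the protocols of Theorem 9 do. We remove this freedom by sending all useful verification data through relays.

**Theorem 14.** *If some efficient protocol is $\frac14$-sound over private channels and weakly complete for* (M), *then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* We decide whether a graph $J$ on the vertices $1,\dots,q$ has a vertex cover of size at most $b<q$. We may assume that $q$ is large.

The agents are $i$, the $q$ vertices, and $q$ relays for each vertex, so $n=q^2+q+1$. Choose an integer $c$ such that executing any pattern with at most $2n$ steps takes time at most $n^c$, for every $f$. Put $d=2c+3$ and $f=b+qd$.

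For each vertex $v$, independently choose a uniform set $X_v$ of $d$ of its relays. Define a cone $C$ as follows.

- Step $(v,1)$ receives the messages of the steps $(u,2)$ for all neighbors $u<v$. It starts route $X_v$ through the relays of $v$.
- If $v$ has a larger neighbor, it takes a step $(v,2)$ that receives nothing and observes $o$.
- Every skipped relay takes one step that receives nothing and observes $o$.
- The only step $\theta$ of $i$ receives the final message $Y_v$ of every route and the messages of all skipped relays.

Let $Z_v$ be the possibly empty list of messages from $(v,2)$ to the larger neighbors of $v$. Our algorithm draws the sets $X_v$, executes $C$, and reports whether $i$ fires. This takes polynomial time.

*Suppose $J$ has no cover of size at most $b$.* We claim that $C$ satisfies (M). Otherwise, some suspect set $S$ meets every chain from an $o$-step to $\theta$. It must contain all $qd$ skipped relays. Let $T$ be the set of vertices $v$ such that $S$ contains $v$ or a relay on the route of $v$. Then $|T|\le b$. For each edge with endpoints $u<v$, the chain through $(u,2)$, $(v,1)$, and the route of $v$ shows that $u\in T$ or $v\in T$. So $T$ is a cover, a contradiction. Hence $i$ fires with probability at least $3/4$.

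*Suppose $J$ has a cover $T$ of size at most $b$.* Let an adversary draw the sets $X_v$ and corrupt $T$ and all skipped relays. It processes $v=1,\dots,q$ in order. When it reaches $v$, it knows the input of $(v,1)$ from the values $Z_u$ that it has already produced.

- If $v\in T$, it emulates the steps of $v$, delivers the first message of the route in the name of $v$, and schedules the route.
- If $v\notin T$, all neighbors of $v$ are faulty. It delivers the input in their names, schedules $(v,1)$ and the route, and forges $Z_v$ by Lemma 11.

Finally, it emulates the $o$-steps of the skipped relays with fresh coins and schedules $\theta$. No real step observes $o$, so $i$ fires with probability at most $1/4$.

Couple this attack with the execution of $C$, one triple $(X_v,Y_v,Z_v)$ at a time. Suppose the earlier triples agree. Then $(v,1)$ has the same input in both experiments, and $X_v$ is uniform in both. This input arises in a fault-free execution, so the entropy of the genuine $Z_v$ for it is at most $n^c$. The next triples are identically distributed if $v\in T$, and Lemma 11 bounds their distance otherwise. The coupling therefore fails with probability at most
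$$q\,\sqrt{\frac{n^c}{2\binom qd}}=O(q^{-1/2}).$$

In both experiments, the decision of $i$ is the same randomized function of the triples. So $i$ fires in the execution with probability at most $1/4+o(1)$. The algorithm thus decides Vertex Cover with bounded error. ∎

## 7 Conclusions

We have determined which communication structures guarantee that a randomized asynchronous agent can act on an event despite byzantine faults. The multipede of [9] remains the exact answer against an unbounded adversary that reads every message. If the adversary cannot forge signatures or cannot read private messages, the answer is a fan in the footprint, to which Menger's theorem applies. Acting on every fan efficiently is possible exactly when one-way functions exist. Even acting on every multipede efficiently requires a computationally bounded adversary, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Several questions remain. For $f\le n/2$ and constant error, the unconditional message length lies between $N$ and $N^2$ up to factors polynomial in $n$, and we do not know the right exponent. We have not treated nested hope, which coordinated actions require. Finally, in synchronous systems, silence can expose a faulty agent, so the guarantees of Corollary 8 may be improvable there. Finding the corresponding footprint would be a step towards the byzantine syncausality proposed in [9].
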